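# The Vapnik-Chervonenkis Dimension of Two-layer Threshold Networks with Binary Inputs and Arbitrary Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer threshold networks with binary inputs in which each of the $N$ hidden units reads an arbitrary subset of the inputs. We determine the Vapnik-Chervonenkis dimension of every such architecture to within a factor $O(\log N)$. The estimate compares the number of weights in a set of hidden units with the number of monomials those units can read. If, for every set of hidden units, the monomials outnumber the weights by a factor of order $\log\log N$, then the dimension is $\Omega(W)$, where $W$ is the number of weights. Apart from that factor, the condition is necessary for a linear bound to hold in the network and all its subnetworks. When all hidden units have fan-in $d$ and no input feeds more than $2^{(1-\epsilon)d}$ of them, we show that the dimension is $\Theta(W\min(d,\log N))$, with constants depending only on $\epsilon$.

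## 1 INTRODUCTION

In many neural networks, each hidden unit is connected to only a few of the inputs. This paper asks how the pattern of connections affects the number of examples needed for learning when the inputs are binary. In the probably approximately correct model, that number is governed by the following quantity [1].

**Definition 1** *A class of $\{0,1\}$-valued functions* **shatters** *a finite set $X$ if its restrictions to $X$ include all $2^{|X|}$ labellings. Its* **VC-dimension** *is the supremum of the sizes of the sets it shatters.*

Baum and Haussler [2] proved that a threshold network with $W$ weights and $N$ units has VC-dimension $O(W\log N)$. Bartlett [3] proved a lower bound $\Omega(W)$ for every two-layer architecture with real inputs. For binary inputs he obtained this bound for completely connected networks that are not too wide, and he suggested that it should extend to limited connectivity.

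Later lower bounds concern particular architectures. Maass [4] obtained $\Omega(W\log W)$ with binary inputs and at least three layers. Sakurai [5] obtained $\Omega(W\log N)$ for completely connected two-layer networks with real inputs. With at least four real inputs, the same order holds even if the output unit computes an AND [6]. Baldi and Vershynin [7] counted the Boolean functions computed by completely connected networks. We know of no published estimate that is tight to within a logarithmic factor for all two-layer architectures with binary inputs, and no published superlinear lower bound for any of them.

Some condition on the connections is needed. Suppose there are $3d$ inputs and one hidden unit for each set of $d$ inputs. The output unit then thresholds a multilinear polynomial of degree at most $d$, so the VC-dimension is at most
$$\sum_{i\le d}\binom{3d}{i}\le 2N=O(W/\log W).$$
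No two of these units have the same inputs, but together they have too few monomials.

We show that a shortage of monomials is essentially the only obstruction. For a set $J$ of hidden units, let $W(J)$ be their total fan-in, and let $M(J)$ count the multilinear monomials whose variables are all read by a single unit of $J$. Write $J^c$ for the other hidden units. We prove that every two-layer architecture with binary inputs has a set $J$, computable in polynomial time, for which
$$\Omega\left(\frac{M(J)}{\log\log N}+W(J^c)\right)\le \mathrm{VCdim}\le O\big(M(J)+W(J^c)\log N\big).$$
This gives a nearly exact criterion for the extension that Bartlett proposed. For equal fan-ins $d$ and fan-out at most $2^{(1-\epsilon)d}$, we go further and find the order of the VC-dimension, which is $W\min(d,\log N)$.

Section 2 introduces patches, which take the place of the defining sets of [3]. Section 3 treats arbitrary connectivity, and Section 4 treats limited fan-out. Section 5 describes the gaps that remain.

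### 1.1 NOTATION

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We identify a point $x\in\{0,1\}^n$ with the set $\{i:x_i=1\}$, and call $|x|$ its size. Let $\mathcal H(a)$ be 1 for $a\ge0$ and 0 otherwise.

**Definition 2** *A* **two-layer architecture** *is a list of nonempty* **fields** *$I_1,\dots,I_N\subseteq[n]$. Hidden unit $j$ has fan-in $d_j=|I_j|$, and can compute any function $h_j(x)=\mathcal H(\sum_{i\in I_j}w_{ji}x_i-\theta_j)$. For $J\subseteq[N]$, let $\mathcal F(J)$ be the set of all sums $\sum_{j\in J}a_jh_j$ with real $a_j$. We write $V$ for the VC-dimension of the class*
$$\{\mathcal H(f-\theta):f\in\mathcal F([N]),\ \theta\in\mathbb R\}$$
*on $\{0,1\}^n$.*

A direct connection from input $i$ to the output is equivalent to a hidden unit with field $\{i\}$, and we count it as one. Put
$$W(J)=\sum_{j\in J}d_j,\qquad M(J)=\Big|\bigcup_{j\in J}2^{I_j}\Big|,\qquad L=\min\big(\max_j d_j,\ \log 2N\big),$$
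and $W=W([N])$. Then $L\ge1$, and the total number of weights and thresholds lies between $W$ and $4W$.

We use two standard facts (see [8, Chapter 3]).

**Lemma 3** (a) *If $f$ ranges over a $D$-dimensional vector space of real functions, the functions $\mathcal H(f)$ form a class of VC-dimension at most $D$.*

(b) (Sauer's lemma) *A class of VC-dimension at most $D$ gives at most $\sum_{i\le D}\binom vi$ labellings of $v$ points. For $0<\tau\le1$, this sum is at most $\tau^{-D}(1+\tau)^v\le\tau^{-D}e^{\tau v}$.*

## 2 PATCHES AND THE VC-DIMENSION

Let $q_j=\max(1,\lfloor d_j/12\rfloor)$.

**Definition 4** *A* **patch** *for unit $j$ is a nonempty set $P$ of at most $2q_j$ points, all of the same size, for which there are sets $C\subseteq T\subseteq I_j$ with $|T\setminus C|\le4q_j$ and $C\subseteq S\subseteq T$ for every $S\in P$.*

A unit need not be able to shatter its patch, since the patch may lie in a subcube of dimension $O(\log d_j)$. Nevertheless, the sizes of disjoint patches can be added.

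**Theorem 5** *If some of the hidden units are given pairwise disjoint patches $P_j$, then $\sum_j|P_j|\le230\,V$.*

We need three lemmas. The first uses the familiar device of output weights of rapidly increasing magnitude.

**Lemma 6** *Let a set $X$ be partitioned into sets $X_1,\dots,X_r$, where all points of $X_t$ have size $s_t$. Let $J_1,\dots,J_r$ be disjoint sets of hidden units. Suppose that, for each $t$ and each $Y\subseteq X_t$, some function in $\mathcal F(J_t)$ agrees with the indicator of $Y$ on $\{x\in X:|x|\le s_t\}$. Then $|X|\le10V$.*

**Proof** Number the sets so that $s_1\le\dots\le s_r$. Take any network that uses only the units of $J_1\cup\dots\cup J_{t-1}$. It gives the same label to at least half of $X_t$. For any subset $Y$ of these points, add to the output unit's sum a large multiple, of the appropriate sign, of the function supplied for $Y$. On $X_1\cup\dots\cup X_t$, this changes exactly the labels of $Y$.

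By induction there are at least $2^{|X|/2}$ labellings of $X$. Lemma 3(b) with $\tau=1/8$ gives $3V\ge(\frac12-\frac18\log e)|X|\ge0.3|X|$. □

**Lemma 7** *Choose one set from each of finitely many finite families of finite sets, so that the union $G$ is as large as possible. There are numbers $g_j\ge0$ with $\sum_jg_j\le|G|$ such that every member of the $j$-th family has at most $g_j$ points outside $G$.*

**Proof** Let $g_j$ count the points covered only by the $j$-th chosen set. If a member of that family had more than $g_j$ points outside $G$, choosing it instead would enlarge the union. □

For $T\subseteq I_j$, call $\{T\cup\{i\}:i\in I_j\setminus T\}$ an **upper star** of unit $j$, and $\{T\setminus\{i\}:i\in T\}$ a **lower star**. These are the two halves of the Hamming spheres used in [3]. Apply Lemma 7 with one star for each unit. From now on, $G$ and $g_j$ denote the resulting union and numbers.

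**Lemma 8** $|G|\le10V$.

**Proof** Let $Y$ be a nonempty subset of a star of unit $j$. That unit can test whether $x$ contains a member of $Y$. For $Y=\{T\cup\{i\}:i\in E\}$ the test is
$$|E|\,|T\setminus x|<|E\cap x|,$$
and for $Y=\{T\setminus\{i\}:i\in E\}$ it is
$$2\,|(T\setminus E)\setminus x|+|E\setminus x|\le1.$$
On points no larger than those of $Y$, the test is the indicator of $Y$. Assign each point of $G$ to one chosen star containing it, and apply Lemma 6. □

Stars alone do not suffice, as an example in Section 3 shows. In the main case of the next proof, units respond to many unwanted points, and we arrange for the unwanted responses of different units to cancel.

**Proof (of Theorem 5)** Let $p_j=|P_j|$, let $s_j$ be the size of the points of $P_j$, and let $C_j,T_j$ be as in Definition 4. We divide the units that have patches into three classes.

*Units with $d_j<12$.* Here $p_j\le2$. Every subset of $I_j$ belongs to a star of unit $j$, and the patches are disjoint. By maximality of $G$, there are at most $|G|$ such units. They contribute at most $2|G|$ to $\sum p_j$.

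*Units with $d_j\ge12$ and $s_j\le d_j/2$.* The upper star of each $S\in P_j$ has at least $d_j/2$ points, of which at most $g_j$ lie outside $G$. Let $e_j$ count the pairs $(S,S')$ with $S\in P_j$ and $S'$ a point of $G$ in this star. Then $p_jd_j/2\le p_jg_j+e_j$. Since $p_j\le d_j$,
$$p_j/2\le g_j+e_j/d_j.$$
As the patches are disjoint, a point $S'\in G$ occurs in at most $|S'|$ pairs altogether, and each of these has $d_j\ge|S'|$. Hence $\sum e_j/d_j\le|G|$, and this class contributes at most $4|G|$.

*Units with $d_j\ge12$ and $s_j>d_j/2$.* For these units,
$$|C_j|\ge s_j-4q_j>2q_j\ge p_j. \tag{1}$$
Repeatedly take a remaining unit $j$ of this class with the largest $p_j$. If there are another remaining unit $j'$ of the class and an input $y_j\in C_j$ with $T_j\setminus\{y_j\}\subseteq I_{j'}$, remove both units, and call $j$ a *leader* and $j'$ its *assistant*. Otherwise remove $j$ and call it *single*.

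For single units, the sets $\{T_j\setminus\{y\}:y\in C_j\}$ are pairwise disjoint, since a common point would have given the earlier unit an assistant. Each is part of a lower star. By (1), the single units contribute at most $|G|$.

Let $p$ be the contribution of the leaders. The assistants contribute at most $p$. We will prove $p\le80V$, which gives the theorem because $7|G|+2p\le230V$.

For a leader $j$, put $B_j=T_j\setminus C_j$ and $D_j=C_j\setminus\{y_j\}$. By (1), $|D_j|\ge p_j$. A *fan* of $j$ is a set
$$Y=\{(C_j\setminus\{i\})\cup z_i:i\in E\},$$
where $E\subseteq D_j$ and the sets $z_i\subseteq B_j$ all have the same size.

**Claim 1** *If $Y$ is a fan of a leader $j$ with assistant $j'$, then $\mathbf 1[x\cap T_j\in Y]$ belongs to $\mathcal F(\{j,j'\})$.*

Let $\mathrm{bin}(x)$ be the nonnegative integer whose binary digits are the coordinates of $x$ in $B_j$. Put $w_i=\mathrm{bin}(z_i)$ for $i\in E$, and $w_i=-1$ for $i\in D_j\setminus E$. For a large integer $R$, define
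$$\ell(x)=R\,(|D_j\setminus x|-1)+\mathrm{bin}(x)-\sum_{i\in D_j\setminus x}w_i .$$
This is an integer-valued affine function of the inputs in $T_j\setminus\{y_j\}$. It vanishes exactly when $D_j\setminus x=\{i\}$ and $x\cap B_j=z_i$ for some $i\in E$. Therefore
$$\mathbf 1[x\cap T_j\in Y]=\mathcal H(\ell(x)+x_{y_j}-1)-\mathcal H(\ell(x)-1).$$
The leader can compute the first term and the assistant the second, proving the claim. (The use of two parallel hyperplanes to isolate points follows Baum [9].)

Apply Lemma 7 with one fan for each leader, obtaining a union $\Gamma$ and numbers $g'_j$. A subset of a fan is a fan, and the function in Claim 1 is the indicator of $Y$ on points no larger than those of $Y$. So Lemma 6 gives
$$|\Gamma|\le10V. \tag{2}$$

Call $i\in D_j$ *good* for $j$ if $\Gamma$ contains every point $(C_j\setminus\{i\})\cup z$, with $z\subseteq B_j$, whose size is $s_j-1$ or $s_j$. The inputs that fail for one of these sizes yield a fan disjoint from $\Gamma$. Hence all but at most $2g'_j$ members of $D_j$ are good.

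For each leader $j$, assign distinct good inputs $i(S)$ to as many points $S\in P_j\setminus\Gamma$ as possible. Since $|D_j|\ge p_j$, at least $p-3|\Gamma|$ points receive an input in total. For such a point $S\in P_j$, define
$$S^-=S\setminus\{i(S)\},\qquad \varphi_S(x)=\mathbf 1[x\cap T_j=S^-].$$
Because $i(S)$ is good, $S^-\in\Gamma$.

**Claim 2** *If $x\notin\Gamma$ and $|x|\le|S|$, then $\varphi_S(x)=\mathbf 1[S^-\subseteq x]-\mathbf 1[x=S]$.*

Both sides vanish unless $S^-\subseteq x$. In that case $x\ne S^-$, so $x=S^-\cup\{b\}$ for some $b\notin S^-$. We cannot have $b\in B_j$, since goodness would put $x$ in $\Gamma$. If $b=i(S)$, both sides are 0. Otherwise $b\notin T_j$, and both sides are 1. This proves the claim.

Arrange the points that received inputs into as many disjoint couples as possible, with the two points of a couple having the same $S^-$. At most one point is left over for each member of $\Gamma$, so there are at least $(p-4|\Gamma|)/2$ couples. The two points of a couple have different leaders, because $j$ and $S^-$ determine $S=S^-\cup C_j$.

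Give each leader a sign, and keep the couples whose leaders have opposite signs. Random signs keep half of the couples on average, so we can keep at least $(p-4|\Gamma|)/4$. Let $X$ consist of the point with the negative leader from each kept couple. For $S\in X$, let $S'$ be its partner. Then $S'\notin X$, and $X$ is disjoint from $\Gamma$.

Suppose $Y\subseteq X$ consists of points of size $s$, and put
$$f=\sum_{S\in Y}(\varphi_{S'}-\varphi_S).$$
The terms belonging to one leader all have the same sign, and their points $S^-$ form a fan. By Claim 1, $f\in\mathcal F(J_s)$, where $J_s$ consists of the leaders with $s_j=s$ and their assistants. By Claim 2, for $x\in X$ with $|x|\le s$,
$$f(x)=\sum_{S\in Y}\big(\mathbf 1[x=S]-\mathbf 1[x=S']\big)=\mathbf 1[x\in Y].$$
Lemma 6 now gives $|X|\le10V$. With (2), we obtain $p\le4|X|+4|\Gamma|\le80V$. □

## 3 NETWORKS WITH ARBITRARY CONNECTIVITY

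The next theorem is our main result. It places no restriction on the fields.

**Theorem 9** *Consider any two-layer architecture with binary inputs.*

(a) *Every set $J$ of hidden units satisfies*
$$V\le 6\,M(J)+24\,L\,W(J^c).$$

(b) *There is a set $J$ of hidden units with*
$$V\ge\frac1{4000}\left(\frac{M(J)}{\log2L}+W(J^c)\right).$$
*Both $J$ and $M(J)$ can be computed from the list of fields in polynomial time.*

Since $\log 2L\le2L$, the two bounds for this $J$ differ by a factor $O(L)$, which is $O(\log 2N)$. The theorem also gives a criterion resembling Hall's condition for a matching.

**Corollary 10** *If $M(J)\ge W(J)\log2L$ for every set $J$ of hidden units, then $V\ge W/4000$. Conversely, suppose that for every nonempty $J$ the architecture with only the hidden units in $J$ has VC-dimension at least $cW(J)$. Then $M(J)\ge cW(J)$ for every $J$.*

**Proof** The first statement follows from Theorem 9(b). For the second, every function of the binary inputs in $I_j$ is a linear combination of the monomials $\prod_{i\in S}x_i$ with $S\subseteq I_j$. By Lemma 3(a), the architecture on $J$ has VC-dimension at most $M(J)$. □

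To prove Theorem 9, we treat units of large fan-in separately. Call unit $j$ **wide** if $2^{d_j}\ge4Nd_j$, and **narrow** otherwise.

**Lemma 11** *The wide units have total fan-in at most $40V$. Every narrow unit has $d_j\le6L$.*

**Proof** A star of any unit contains at most $d_j$ subsets of $I_j$, so $|G\cap2^{I_j}|\le Nd_j$. Each of these points lies in at most $d_j$ upper stars of unit $j$. Summing the sizes of the upper stars over all $T\subseteq I_j$ gives
$$d_j2^{d_j-1}\le2^{d_j}g_j+Nd_j^2.$$
For a wide unit this implies $d_j\le4g_j$, and the first statement follows from Lemma 8.

For a narrow unit, $2^{d_j}<4Nd_j\le8N2^{d_j/2}$. Thus $d_j<2\log8N\le6\log2N$, which gives the second statement. □

For a family $Z$ of sets, let $\omega(Z)$ be the largest number of its members that have the same size. The next lemma supplies patches for the narrow units.

**Lemma 12** *Let $q\ge1$ be an integer, and let $Z\subseteq2^I$ be nonempty and closed under taking supersets within $I$. There is a nonempty $Q\subseteq Z$ such that*

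1. *every member of $Z$ contained in a member of $Q$ belongs to $Q$;*
2. *either $Q=Z$ or $\omega(Q)>q$;*
3. *$\omega(Q)\le2q$, and all members of $Q$ lie between two sets $C\subseteq T\subseteq I$ with $|T\setminus C|\le4q$;*
4. *$|Q|\le(5+2\log q)\,\omega(Q)$.*

**Proof** In both cases below, $C$ is the intersection of the members of $Q$.

If $\omega(Z)\le q$, take $Q=Z$ and $T=I$. Each $b\in T\setminus C$ has $T\setminus\{b\}\in Z$, so $|T\setminus C|\le q$. Properties 1–3 hold.

Otherwise, let $T\subseteq I$ be minimal with $\omega(Z\cap2^T)>q$. List its elements as $i_1,i_2,\dots$, and put
$$Q_r=\bigcup_{a\le r}\big(Z\cap2^{T\setminus\{i_a\}}\big).$$
By minimality of $T$, $\omega(Q_r)$ increases by at most $q$ at each step. The last family in the sequence is $(Z\cap2^T)\setminus\{T\}$, which has $\omega>q$ because $q\ge1$. Let $Q=Q_r$ be the first with $\omega(Q_r)>q$. Then $\omega(Q)\le2q$, and Properties 1 and 2 hold.

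Let $b\in T\setminus C$, so some member of $Q$ omits $b$. If $b\in\{i_1,\dots,i_r\}$, then $T\setminus\{b\}\in Q$. If not, then $T\setminus\{i_a,b\}\in Q$ for some $a\le r$, and this set determines $b$. Each alternative accounts for at most $2q$ values of $b$, proving Property 3.

Finally, in either case, take $S\in Q$ with $u=|T\setminus S|\ge1$. For some $i\in T\setminus S$, the family $Q$ contains every set between $S$ and $T\setminus\{i\}$. Hence
$$2q\ge\binom{u-1}{\lfloor(u-1)/2\rfloor}\ge2^{(u-2)/2},$$
so $u\le4+2\log q$. The members of $Q$ therefore have at most $5+2\log q$ different sizes. □

**Proof (of Theorem 9)** (a) Suppose $v$ points are shattered, and put $w=W(J^c)$. The functions of unit $j$ form a class of VC-dimension at most $d_j+1\le 2d_j$. By Lemma 3(b) with $\tau=1/(8N)$, they give at most $(2N)^{6d_j}e^{v/(8N)}$ labellings of these points. The same lemma on $\{0,1\}^{I_j}$, with $\tau=2^{-d_j}$, shows that there are at most $2^{4d_j^2}$ such functions. Whichever term defines $L$, unit $j$ gives at most $2^{6Ld_j}e^{v/(8N)}$ labellings.

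Fix the labellings given by the units of $J^c$. The output unit then thresholds a linear combination of these $|J^c|$ functions, the constant 1, and $M(J)$ monomials. Their span has dimension at most $M(J)+2w$, since 1 is among the monomials unless $J$ is empty. Lemma 3 with $\tau=1/8$ gives
$$2^v\le2^{6Lw}e^{v/8}\cdot8^{M(J)+2w}e^{v/8}.$$
As $e^{1/4}<\sqrt2$, we get $v\le6M(J)+24Lw$.

(b) Process the narrow units in any order, maintaining a family $\mathcal K$ that is closed under taking subsets. Initially $\mathcal K$ is empty. At unit $j$, put $Z_j=2^{I_j}\setminus\mathcal K$, which is closed under supersets within $I_j$.

If $Z_j$ is empty, put $Q_j=P_j=\emptyset$. Otherwise obtain $Q_j$ from Lemma 12 with $q=q_j$, and let $P_j$ consist of $\omega(Q_j)$ members of $Q_j$ of the same size. Add $Q_j$ to $\mathcal K$. By Property 1, $\mathcal K$ remains closed under subsets.

The nonempty $P_j$ are disjoint patches, so $\sum|P_j|\le230V$ by Theorem 5. Let $J$ be the set of narrow units with $Q_j=Z_j$. The final $\mathcal K$ contains $2^{I_j}$ for each $j\in J$. Lemma 11 gives $q_j\le L$ for narrow units, so Property 4 yields
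$$M(J)\le\sum_j|Q_j|\le(5+2\log L)\cdot230V\le1150\,V\log2L .$$
A narrow unit outside $J$ has $|P_j|\ge q_j+1>d_j/12$. Including the wide units, we obtain
$$W(J^c)\le12\cdot230V+40V=2800V.$$
These two inequalities give the bound. A narrow field has fewer than $4Nd_j$ subsets, so the construction and the count of $M(J)$ take polynomial time. □

The following example shows why the proof needs more than stars. Take $d$ large, and fix a set $B$ of $b=2\lceil\log d\rceil$ inputs. Use the fields $B\cup A$, where $A$ ranges over all $(d-b)$-subsets of a very large set disjoint from $B$. Then $M(J)\ge2^b|J|\ge dW(J)$, so Corollary 10 gives $V=\Omega(W)$.

However, a star of the unit with field $B\cup A$ has at most $b$ points that contain $A$. Its other points have fewer than $d-b$ elements outside $B$, and there are at most $N$ such points in all once the ground set is large enough. Thus $|G|\le(b+1)N=O(W(\log d)/d)$.

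## 4 NETWORKS WITH LIMITED FAN-OUT

Taking $J=\emptyset$ in Theorem 9(a) gives $V\le24LW$. This is the correct order for a large class of architectures.

**Theorem 13** *For each $0<\epsilon\le1$ there is a $c_\epsilon>0$ with the following property. If every hidden unit has fan-in $d$, and every input belongs to at most $2^{(1-\epsilon)d}$ fields, then*
$$c_\epsilon W\min(d,\log2N)\le V\le24\,W\min(d,\log2N).$$

This covers, for example, sliding windows of any length $d\ge 2$ with unshared weights. It also covers completely connected networks with $N\le2^{(1-\epsilon)d}$, where it improves the binary-input bound of [3] by a factor of order $\log N$. It fails for $\epsilon=0$, since $2^d$ units with a common field have $V\le2^d=W/d$.

The proof counts unions of lines in a grid. Let $t\ge2$ be an integer and put $K=4^t$. For integers $\alpha\in[2^t]$ and $0\le\beta<4K$, define the line of slope $\alpha$ and intercept $\beta$ as
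$$\Lambda(\alpha,\beta)=\{(a,\alpha a+\beta):a=0,\dots,t-1\}.$$
It lies in the grid $\{0,\dots,t-1\}\times\{0,\dots,8K-1\}$.

**Lemma 14** *Fix $k\le K$ slopes $\alpha_1,\dots,\alpha_k\in[2^t]$, with no value occurring more than $2^t$ times. As the intercepts vary, there are at least $2^{(t-1)k}$ different unions $\bigcup_j\Lambda(\alpha_j,\beta_j)$.*

**Proof** Assume $k\ge1$. Choose the intercepts independently and uniformly, and let $U$ be the union. Let $n_j(U)$ count the lines of slope $\alpha_j$ contained in $U$.

Distinct lines share at most one point. A line that was not chosen can therefore lie in $U$ only if its $t$ points are covered by $t$ different chosen lines. This has probability at most $(k/4K)^t\le1/K$. Hence the expectation of $n_j(U)$ is at most $2^t+4\le2^{t+1}$.

By Markov's inequality, at least half of the $2^{(2t+2)k}$ choices give a union with $\frac1k\sum_jn_j(U)\le2^{t+2}$. Such a union arises from at most $\prod_jn_j(U)\le2^{(t+2)k}$ choices. There are therefore at least $2^{tk-1}\ge2^{(t-1)k}$ unions. □

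We will divide the units into groups and use some inputs to select a group, as in the multiplexing of [7]. Other inputs, in the unary style of [4], select one of several stored intercepts.

**Proof (of Theorem 13)** Only the lower bound remains. Let $L_0$ be a large constant depending on $\epsilon$.

First suppose $L\le L_0$. If the units are wide, then $V\ge W/40$. Otherwise $d\le6L_0$, and at least $N/(d2^d)$ units have pairwise disjoint fields, so Lemma 8 gives $V\ge N/(10d2^d)$. Either bound suffices.

Now suppose $L>L_0$. Put $r=\lfloor\epsilon d/64\rfloor$, $t=\lfloor\epsilon L/640\rfloor\ge2$ and $K=4^t$. Note that $10t\le r$.

*Labelling the inputs.* Label the inputs independently. With probability $\epsilon/16$ an input receives a uniform *address label* from $[r]$. With probability $\epsilon/16$ it receives a uniform *data label* from $[10t]$. Otherwise it is a *key input*.

A given field misses a given label with probability at most $e^{-4}<1/50$. Call a unit *usable* if its field contains at least $3r/4$ different address labels, at least $5t$ different data labels, and at least $(1-\epsilon/2)d$ key inputs. By Markov's inequality, a unit is unusable with probability at most $4/50+2/50+1/4<1/2$. Fix a labelling with at least $N/2$ usable units.

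For each usable unit, choose $5t$ of its data labels and call this set its type. Form as many disjoint groups as possible, each consisting of $2K$ units of one type. At most $2K\cdot2^{10t}\le N/4$ usable units are left over, since $N\ge2^{640t-1}$. Split each group into $K$ pairs, and give these pairs slopes in $[2^t]$, using each slope $2^t$ times. There are at least $N/8$ pairs in all.

*Separating the groups.* Independently for each group $\gamma$, choose a uniformly random subset $\kappa_\gamma$ of the key inputs in the union of its fields. Say that a unit $j$ of $\gamma$ *clashes* if $\kappa_{\gamma'}\cap I_j=\kappa_\gamma\cap I_j$ for some other group $\gamma'$.

At most $d2^{(1-\epsilon)d}$ fields meet $I_j$, so the sets $\kappa_{\gamma'}\cap I_j$ take at most $1+d2^{(1-\epsilon)d}$ values. The set $\kappa_\gamma\cap I_j$ is independent of these, and uniform over at least $2^{(1-\epsilon/2)d}$ values. The probability of a clash is thus at most $2d2^{-\epsilon d/2}\le1/4$. Fix the sets $\kappa_\gamma$ so that at least $N/16$ pairs have no clashing unit. Call these pairs *active*, and give all other units output weight zero.

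*The points.* For each group $\gamma$, address $i\in[r]$ and grid point $(a,b)$, define an input vector $x(\gamma,i,a,b)$ as follows.

- A key input is 1 exactly when it belongs to $\kappa_\gamma$.
- An address input is 1 exactly when its label is $i$.
- The binary digits of $a$ and $b$, of which there are at most $3t+3\le5t$, are assigned in a fixed way to labels in the type of $\gamma$. A data input carries the digit assigned to its label, or 0 if there is none.

There are at most $N/(2K)$ groups, so there are at most $v=4Nrt$ points.

*The labellings.* Consider an active pair of slope $\alpha$ in group $\gamma$. Its two fields share a set $E$ of at least $r/2$ address labels. Choose any intercepts $\beta_i$ for $i\in E$, and write $e_i$ for the common value of the inputs with address label $i$. On the points of group $\gamma$, the integer
$$\ell=R\Big(\sum_{i\in E}e_i-1\Big)+b-\alpha a-\sum_{i\in E}\beta_ie_i$$
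is an affine function of the inputs of either unit. For a large integer $R$, it vanishes at $x(\gamma,i,a,b)$ exactly when $i\in E$ and $(a,b)\in\Lambda(\alpha,\beta_i)$.

Let the two units threshold $\ell$ and $\ell-1$ respectively. In each unit, subtract a large multiple of the number of its key inputs that disagree with $\kappa_\gamma$. Neither unit clashes, so both output 0 on the points of other groups. On the points of $\gamma$, their difference is $\mathbf 1[\ell=0]$.

Let the output unit test whether the sum of these differences is at least 1. For fixed $(\gamma,i)$, the accepted grid points form a union of $k(\gamma,i)$ lines, one for each active pair of $\gamma$ whose set $E$ contains $i$. The intercepts can be chosen independently for different $(\gamma,i)$, and $\sum k(\gamma,i)\ge Nr/32$. By Lemma 14, the number of labellings is at least
$$2^{(t-1)Nr/32}\ge2^{v/256}.$$
Lemma 3(b) with $\tau=2^{-10}$ gives $v/256\le10V+v/512$, so $V\ge Nrt/1280$. Since $r\ge\epsilon d/128$ and $t\ge\epsilon L/1280$, the result follows. □

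## 5 CONCLUSIONS

For two-layer threshold networks with binary inputs, counts of weights and monomials determine the VC-dimension to within a factor $O(\log N)$, whatever the connections. The linear lower bound of [3] extends to every architecture in which each set of hidden units has at least $\log2L$ times as many monomials as weights. With equal fan-ins $d$ and fan-out at most $2^{(1-\epsilon)d}$, the order is $W\min(d,\log N)$.

Two gaps remain. The factor $\log2L=O(\log\log N)$ in Theorem 9(b) arises only because the points of a patch must have the same size. We do not know whether it can be removed. If it can, the condition $M(J)=\Omega(W(J))$ for all $J$ would characterize the architectures whose subnetworks all have VC-dimension at least proportional to their number of weights.

Secondly, Theorem 13 shows that the factor $L$ in Theorem 9(a) cannot be reduced in general, but we have not determined how much of it each architecture attains. An estimate to within a constant factor for all architectures remains open.
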